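\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Query Complexity of Pointwise Welfare Preservation in Downward-Closed Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pointwise Welfare Preservation in Downward-Closed Environments}
\institute{}
\maketitle

\begin{abstract}
A black-box transformation turns an allocation algorithm into a truthful mechanism by querying it. We consider downward-closed single-parameter environments with $n$ agents, 0/1 allocations, and a finite set of positive values whose smallest consecutive ratio is $r$. For a fixed number of values, Suksompong showed that polynomially many queries can preserve a constant fraction of the algorithm's welfare at every input if $r\in\Omega(n)$, but not if $r\in O(n^\alpha)$ with $\alpha<1$. We determine the cost of this task for deterministic transformations. For any fixed number of values, any fixed fraction in $(0,1)$, and every $1<r\le n$, it takes $(2r)^{\Theta(n/r)}$ queries, whether or not feasibility can be tested. If feasibility can be tested, then for any finite number of values, polynomially many queries suffice exactly when $r\in\Omega(n)$. We also show that a deterministic transformation with $q\ge n$ queries must lose a factor $\Omega(n/(r\log q))$ at some input. For two values and $q$ at least a fixed power of $n$, this is tight up to a factor $O(\log n)$.
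\end{abstract}

\section{Introduction}

An allocation algorithm can only be as good as the values reported to it, and agents may gain by misreporting. Algorithmic mechanism design asks what it costs to remove this gain \cite{NR}. The most convenient answer would be a \emph{black-box transformation}: a single procedure that queries an arbitrary algorithm a few times and behaves as a truthful mechanism of comparable quality.

Such procedures exist for Bayesian truthfulness \cite{HL}. For dominant strategies, Chawla et al.\ \cite{CIL} proved that a polynomial loss in the approximation ratio is unavoidable, even with single-parameter agents. Their feasibility constraint does not allow the mechanism to drop winners from an allocation. Environments that do allow this are called \emph{downward-closed}, and they include packing problems such as knapsack auctions.

Suksompong \cite{Suk} studied transformations in these environments, mainly under the requirement that a constant fraction of the algorithm's welfare be preserved \emph{at every input}. He showed that this can be done in polynomial time if there are constantly many possible values and consecutive ones have ratio $\Omega(n)$, where $n$ is the number of agents \cite[Theorems 5 and 9]{Suk}. He also showed that it cannot be done for two values of ratio $O(n^\alpha)$ with $\alpha<1$ \cite[Theorems 2 and 3]{Suk}.

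These theorems leave several questions open. They do not cover ratios such as $n/\log n$. The negative one says only that the loss exceeds every constant and that the number of queries exceeds every polynomial. The positive one gives some constant fraction, and only for a bounded number of values. In this paper we strengthen both.

\subsection{Our results}

Let $r$ be the \emph{gap} of the value set, that is, the smallest ratio between consecutive values. A transformation has \emph{loss} $L$ if it is truthful and preserves a $1/L$ fraction of the welfare at every input. Allocations are 0/1, value sets are finite and positive, and the query budget $q$ is at least $n$.

Our main result is that for any fixed number of values, any fixed $L>1$, and every $1<r\le n$, a deterministic transformation with loss $L$ needs
\[
(2r)^{\Theta(n/r)}
\]
queries, and that this many suffice (Corollary~\ref{cor:complexity}). This holds with or without queries to the feasibility set.

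In Section~\ref{sec:neg} we prove the lower bound (Theorem~\ref{thm:threshold}). We then show that a transformation with $q$ queries has loss $\Omega(n/(r\log q))$, and loss $\Omega(n\log(2r)/(r\log q))$ if it cannot test feasibility (Theorem~\ref{thm:loss}). These two bounds also apply to randomized transformations that, with probability $1/2$, meet their guarantees at all inputs at once. If there are $n^2q$ values within a factor of two of each other, the loss is $\Omega(n/\log q)$ even when truthfulness and welfare are required only in expectation (Theorem~\ref{thm:expectation}).

In Section~\ref{sec:pos} we give a deterministic transformation that preserves a $1-\eps$ fraction of the welfare at every input (Theorem~\ref{thm:positive}). For fixed $\eps$ and $r\in\Omega(n)$, it makes polynomially many queries, provided that either the number of values is fixed or it may test which single agents are feasible. Hence, for deterministic transformations with feasibility queries, $r\in\Omega(n)$ is the exact condition for constant loss with polynomially many queries, however many values there are (Corollary~\ref{cor:threshold}). For two values we also trade welfare for queries (Theorem~\ref{thm:tradeoff}), matching Theorem~\ref{thm:loss} up to a factor $O(\log n)$.

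Table~\ref{tab} lists the consequences for two values and polynomially many queries.

\begin{table}
\centering
\begin{tabular}{|p{3.2cm}|p{1.7cm}|p{1.8cm}|p{4.5cm}|}
\hline
Ratio $r$ & Feasibility queries & Loss in \cite{Suk} & Loss in this paper\\ \hline
$\Theta(1)$ & yes & unbounded & $\Theta(n/\log n)$\\ \hline
$n^\alpha$, $0<\alpha<1$ & no & unbounded & $\Theta(n^{1-\alpha})$\\ \hline
$n^\alpha$, $0<\alpha<1$ & yes & unbounded & $\Omega(n^{1-\alpha}/\log n)$ and $O(n^{1-\alpha})$\\ \hline
$n^{1-o(1)}$ and $o(n)$ & either & open & unbounded\\ \hline
$\Omega(n)$ & either & $O(1)$ & at most $1+\eps$, any fixed $\eps>0$\\ \hline
\end{tabular}
\medskip
\caption{Best loss of a deterministic transformation with polynomially many queries, for two positive values of ratio $r$.}
\label{tab}
\end{table}

\subsection{Related work}

The closest earlier work is \cite{Suk}. The other lower bounds that we know of concern different benchmarks. Pass and Seth \cite{PS} extended the result of \cite{CIL} to known feasibility constraints, assuming one-way functions. For expected welfare under a prior, Gergatsouli et al.\ \cite{GLT} proved a polynomial loss in downward-closed single-parameter environments, but only for mechanisms that are maximal in distributional range. Banihashem et al.\ \cite{BHL} recently treated all truthful-in-expectation transformations with values $\{1/2,1\}$. They showed that, for some $\beta>0$, a budget of $\exp(\beta n^{1/100})$ queries forces an \emph{additive} loss of $\Omega(n^{9/50})$ in expected welfare. As they note, a constant fraction of their benchmark is attainable.

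Several of our ingredients are borrowed. Using monotonicity to confine a transformation to one of two incompatible groups of agents comes from \cite{Suk}. That paper follows one path of inputs, whereas we count all paths. Comparing a run with a run from which the hidden object is deleted is a standard device, used for example in \cite{BHL}. On the positive side, taking allocations from nearby inputs and dropping agents of small value also comes from \cite{Suk}. We choose among these allocations by a distance-penalized maximum, as in McShane's extension formula \cite{McS}. A bounded range makes this choice local, as it does for Lipschitz filters \cite{LLRV}. Capping at every scale to obtain monotonicity is in the spirit of Briest et al.\ \cite{BKV}.

\section{Preliminaries}

There are $n$ agents, where $n$ is larger than a suitable absolute constant. Each has a private value in a known set $V=\{a_1<\dots<a_k\}$ of $k\ge2$ positive numbers, which may depend on $n$. The \emph{gap} of $V$ is $\min_j a_{j+1}/a_j$. An allocation is a set $S\subseteq[n]$ of served agents, and its \emph{welfare} at the input $v\in V^n$ is $v(S)=\sum_{i\in S}v_i$. The feasibility set $\F\subseteq 2^{[n]}$ is nonempty and closed under taking subsets. Logarithms are to base two unless indicated otherwise.

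\paragraph{Algorithms} An \emph{algorithm}, or feasible allocation rule, is a map $\A:V^n\to\F$. An \emph{instance} is a pair $(\F,\A)$.

\paragraph{Transformations} A \emph{transformation} $\T$ receives an input $v$ and returns an allocation. It may query $\A$ at any input and, unless we say otherwise, test any set for membership in $\F$. It has \emph{budget} $q$ if every run makes at most $q$ queries of the two kinds together. Queries may be adaptive, and other computation is free. Budgets are always integers $q\ge n$.

\paragraph{Mechanisms} An allocation rule is \emph{monotone} if a served agent remains served when only its own value increases. A rule admits payments that make it truthful if and only if it is monotone. Likewise, a randomized rule can be made truthful in expectation if and only if each agent's probability of service is nondecreasing in its own value \cite{Mye}. We therefore discuss only allocation rules. Any rule that maximizes welfare over a fixed family of sets is monotone, because after a served agent raises its value, every maximizer contains that agent.

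\paragraph{Properties of transformations} Let $L\ge1$. A rule $\M$ is \emph{$L$-good} for $(\F,\A)$ if it is feasible, monotone, and satisfies $v(\M(v))\ge v(\A(v))/L$ for all $v$. A deterministic transformation has \emph{loss} $L$ if the rule it computes is $L$-good for every instance.

For randomized transformations we distinguish two notions. Such a transformation has \emph{loss} $L$ if, for every instance, the rule obtained by fixing its random seed is $L$-good with probability at least $1/2$. It has \emph{expected loss} $L$ if, for every instance, its output is always feasible, each agent's probability of service is nondecreasing in its own value, and its expected welfare at each $v$ is at least $v(\A(v))/L$.

\section{Negative Results}
\label{sec:neg}

We begin with some preparation for Theorems~\ref{thm:threshold} and~\ref{thm:loss}. Let $r$ be the gap of $V$, and rescale so that $1,r\in V$. An agent is \emph{high} if its value is at least $r$, and \emph{low} otherwise. Our algorithms depend only on the set of high agents, so they are defined on all of $V^n$. We evaluate transformations only at inputs in $\{1,r\}^n$, and identify such an input with its set of high agents.

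If $2r>n$, then $n\log(2r)/(r\log q)\le2$, and both theorems follow from $L\ge1$. We may thus assume $2r\le n\le q$. Put
\[
s=6\log q,\qquad d=\left\lceil\frac{4\log q}{\log(2r)}\right\rceil .
\]
Then
\begin{equation}\label{eq:par}
d\le\frac{5\log q}{\log(2r)},\qquad (2r)^d\ge q^4,\qquad 2rd>s,
\end{equation}
where the last inequality uses $x>\frac32\log x$ for $x\ge2$.

Fix a feasible monotone rule $\M$ and an input $H$. We define \emph{reachable} sets inductively. The empty set is reachable. If $I$ is reachable and $\M$ serves a low agent $i$ at the input $H\cup I$, then $I\cup\{i\}$ is reachable.

\begin{lemma}\label{lem:branch}
Let $P\subseteq[n]$ be such that every feasible set meeting $P$ is contained in $P$, and suppose that $\M(H)$ meets $P$.
\begin{enumerate}
\item[(i)] For every reachable $I$, we have $I\subseteq P\setminus H$, and $\M(H\cup I)$ is a nonempty subset of $P$.
\item[(ii)] Suppose that for every reachable $I$ with $|I|<d$, the set $\M(H\cup I)$ is disjoint from $H$ and has welfare at least $3rd$ at $H\cup I$. Then at least $q^4$ sets of size $d$ are reachable.
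\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction. The agent just raised lies in $P$ and is still served by monotonicity, so the new allocation is contained in $P$.

For (ii), the high members of $\M(H\cup I)$ lie in $I$ and contribute less than $rd$. Hence at least $2rd$ low agents are served. This gives at least $(2rd)^d$ sequences of $d$ raises. Each set arises from at most $d!\le d^d$ sequences, and $(2r)^d\ge q^4$. \qed
\end{proof}

\subsection{Transformations with constant loss}

Our first theorem gives the right number of queries when $L$ is constant.

\begin{theorem}\label{thm:threshold}
Let $V$ have gap $r$. If a deterministic transformation with budget $q$ has loss $L$, then
\[
\log q\ \ge\ \frac{n\log(2r)}{125\,rL^2},
\]
even if the transformation may query $\F$.
\end{theorem}

The idea is to let the transformation commit to a small group of agents at the all-low input. It must then stay in that group at more inputs than it could have inspected. At the uninspected ones, we place a much better allocation outside the group.

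\begin{proof}
By \eqref{eq:par}, it suffices to show $L^2\ge n/(25rd)$. Let $a=\lceil3rdL\rceil\le4rdL$. If $a>n/2$, then $L^2\ge L>n/(8rd)$ and we are done. Otherwise, split the agents into a set $P$ of size $a$ and a set $P'$ of size at least $n/2$.

Let $\F_0$ consist of all subsets of $P$ and all subsets of $P'$ of size at most $s$. Let $\A_0$ return $P$ at every input. Consider the run of $\T$ on $(\F_0,\A_0)$ at the input $\emptyset$. Its output is feasible and has welfare at least $a/L\ge3rd>s$, so it is a nonempty subset of $P$.

A uniformly random subset of $P'$ contains a given set of size greater than $s$ with probability at most $q^{-6}$, and it has size at least $n/5$ with probability $1-o(1)$. Hence there is a set $C\subseteq P'$ with $|C|\ge n/5$ that contains no set of size greater than $s$ tested in this run. Put $\F=\F_0\cup2^C$, and define $\A$ as follows:
\begin{itemize}
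\item If the set of high agents is a $d$-element subset of $P$, and no query of the run above had this set of high agents, then $\A$ returns $C$.
\item Otherwise, $\A$ returns $P$.
\end{itemize}
The run at $\emptyset$ receives the same answers on $(\F,\A)$ as on $(\F_0,\A_0)$, so its output is unchanged.

Apply Lemma~\ref{lem:branch} with $H=\emptyset$ to the rule that $\T$ computes on $(\F,\A)$. At inputs with fewer than $d$ high agents, $\A$ returns $P$, so this rule has welfare at least $3rd$. Thus $q^4>q$ sets of size $d$ are reachable, and $\A$ returns $C$ at one of them. At that input $\T$ returns a subset of $P$, of welfare at most $a+rd\le5rdL$. Therefore $n/(5L)\le5rdL$. \qed
\end{proof}

\subsection{Transformations with large loss}

As a bound on the loss, Theorem~\ref{thm:threshold} never exceeds $\sqrt n$. A different construction replaces $L^2$ by $L$ and also handles randomization.

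\begin{theorem}\label{thm:loss}
Let $V$ have gap $r$, and let $\T$ be a possibly randomized transformation with budget $q$ and loss $L$.
\begin{enumerate}
\item[(a)] We have $L\ge n/(300\,r\log q)$, even if $\T$ may query $\F$.
\item[(b)] If $\T$ does not query $\F$, then $L\ge n\log(2r)/(300\,r\log q)$.
\end{enumerate}
\end{theorem}

We first outline the argument. There are two incompatible groups of equal size. Each has a hidden pattern of high agents and a hidden large feasible set, and the algorithm reveals the set only to a query that contains the pattern. At the input containing both patterns, the transformation must choose a group. Raising its winners destroys the pattern of that group and leaves the other pattern intact. The algorithm keeps its welfare by using the other group. The transformation cannot switch groups, so it has to recover the destroyed pattern, and it can do so from only a few inputs.

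\begin{proof}
Suppose that the claimed bound fails. Let $m=\lfloor n/4\rfloor\ge n/5$ and $w=m/(4L)$. By \eqref{eq:par}, we have $w>3rd$ in both cases, and also $w>rs$ in case (a).

\emph{The instance.} Take disjoint groups $P_1,P_2$ of $2m$ agents each. Any remaining agents are kept low, are ignored by the algorithm, and belong to no feasible set. For $g\in\{1,2\}$, choose a uniformly random $m$-element set $H_g\subseteq P_g$ and a uniformly random subset $K_g\subseteq P_g$, all independently. Put $C_g=K_g\setminus H_g$. In case (a), let $\mathcal S$ be the family of sets of size at most $s$ that lie within one group. In case (b), let $\mathcal S=\{\emptyset\}$. Writing $X_g$ for the set of high agents in $P_g$, define
\[
\F=\mathcal S\cup2^{C_1}\cup2^{C_2},\qquad
\A(X_1,X_2)=
\begin{cases}
C_1&\text{if }X_1=H_1,\\
C_2&\text{if }X_1\ne H_1\text{ and }X_2=H_2,\\
\emptyset&\text{otherwise.}
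\end{cases}
\]
Fix the seed of $\T$. We show that the resulting rule $\M$ is $L$-good with probability less than $1/4$ over the instance. Averaging over seeds then gives an instance on which $\T$ succeeds with probability less than $1/2$, a contradiction.

\emph{Blind runs.} Fix a group $g$, and let $g'$ be the other one. The \emph{blind instance} for $g$ has feasibility set $\mathcal S\cup2^{C_{g'}}$. Its algorithm returns $C_{g'}$ if $X_{g'}=H_{g'}$, and $\emptyset$ otherwise. For $X\subseteq P_g$, the \emph{blind run at $X$} is the run of $\T$ on this instance at the input $X\cup H_{g'}$. We condition on $H_{g'}$ and $K_{g'}$, which determines all of these runs. A query of $\T$ has the same answer in the real and blind instances unless it is
\begin{itemize}
\item a query to the algorithm with $X_g=H_g$, or
\item in case (a), a test of a subset of $K_g$ of size greater than $s$.
\end{itemize}

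Let $\mathcal I_g$ consist of $\emptyset$ and all $I\subseteq P_g\setminus H_g$ for which the blind run at $H_g\cup I$ makes a query with $X_g=H_g$. For each $1\le j\le m$, the blind runs at sets of size $m+j$ make at most $q\binom{2m}{m+j}\le q\binom{2m}{m}$ queries in total. Each has $X_g=H_g$ with probability at most $1/\binom{2m}{m}$. Thus $\mathbb E|\mathcal I_g|\le1+mq\le q^2$. By Markov's inequality, the following fails with probability at most $1/q$:
\begin{itemize}
\item[(E1)] $|\mathcal I_g|\le q^3$.
\end{itemize}

Now condition also on $H_g$, and assume (E1). The family
\[
\mathcal J_g=\{I\cup\{i\}: I\in\mathcal I_g,\ i\in P_g\setminus H_g\}
\]
is then fixed and has at most $mq^3\le q^4/4$ members, while $K_g$ is still uniform. The blind runs at the sets $H_g\cup J$ with $J\in\mathcal J_g$ test or output at most $(q+1)q^4/4\le q^5$ sets altogether. So the following fails with probability at most $q^5\,2^{-s}=1/q$:
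\begin{itemize}
\item[(E2)] None of these runs tests or outputs a subset of $K_g$ of size greater than $s$.
\end{itemize}
Finally, by Hoeffding's inequality, the following fails with probability at most $e^{-m/8}$:
\begin{itemize}
\item[(E3)] $|C_g|\ge m/4$.
\end{itemize}
All three events hold for both groups with probability at least $1-4/q-2e^{-m/8}>3/4$. Assume that they do, and suppose that $\M$ is $L$-good.

\emph{The contradiction.} Let $H=H_1\cup H_2$. The algorithm has positive welfare at $H$, so $\M(H)$ is a nonempty subset of some group $P_g$. Consider a reachable set $I$. By Lemma~\ref{lem:branch}(i), we have $I\subseteq P_g\setminus H_g$ and $\M(H\cup I)\subseteq P_g$. The input $H\cup I$ has $X_{g'}=H_{g'}$, so $\A$ returns $C_1$ or $C_2$ there. By (E3), the set $\M(H\cup I)$ has welfare at least $w$. It therefore does not belong to $\mathcal S$, and so it is a subset of $C_g$. In particular, it is disjoint from $H$. Lemma~\ref{lem:branch}(ii) now gives at least $q^4$ reachable sets of size $d$. Moreover, if $|I|\le d$, then $\M(H\cup I)$ has at least $w-rd>2rd>s$ members.

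We claim that every reachable $I$ with $|I|\le d$ lies in $\mathcal I_g$. This holds for $\emptyset$. For nonempty $I$, induction on $|I|$ gives $I\in\mathcal J_g$. If $I\notin\mathcal I_g$, then by (E2) every query of the blind run at $H_g\cup I$ has the same answer in the real instance. That run therefore outputs $\M(H\cup I)$. This is a subset of $K_g$ of size greater than $s$, which (E2) forbids. The claim follows, and it gives $|\mathcal I_g|\ge q^4$, contradicting (E1). \qed
\end{proof}

For constant $r$, part (a) is tight, because the same loss can be achieved without consulting the algorithm. We use the partitioning method of Halld\'orsson \cite{Hal}. Given $q\ge n^2$, let $b=\lfloor\log(q/n)\rfloor$ and split the agents into $\lceil n/b\rceil$ blocks of size at most $b$. Test every subset of every block, and return the best feasible one. This rule is monotone. By downward-closedness it obtains a $1/\lceil n/b\rceil$ fraction of the optimal welfare, so its loss is $O(1+n/\log q)$.

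\subsection{Guarantees in expectation}

The previous proof needs one seed to work at many inputs. When the value set is rich, we can bound the expected loss as well.

\begin{theorem}\label{thm:expectation}
Suppose that $V$ contains at least $n^2q$ values in some interval $[a,2a]$. If a randomized transformation with budget $q$ has expected loss $L$, then $L\ge n/(20\log q)$, even if it may query $\F$.
\end{theorem}

Here a single raise is enough to hide the only useful input, because the transformation cannot try all the values that the agent might have had before.

\begin{proof}
Rescale so that $a=1$. Take $N=n^2q$ of the values in $[1,2]$, and label them $0,\dots,N-1$ in increasing order. Choose a uniformly random input $z$ over these values and, independently, a uniformly random set $K\subseteq[n]$. Let $\F_0$ be the family of sets of size at most $t=2\log q$, and let $\F=\F_0\cup2^K$. The algorithm $\A$ returns $K$ at $z$ and $\emptyset$ elsewhere.

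The blind instance has feasibility set $\F_0$, and its algorithm always returns $\emptyset$. Let $p_i$ be the probability that $\T$ serves $i$ on the blind instance, at a uniformly random input over the chosen values. Feasibility gives $\sum_ip_i\le t$.

Choose $\delta$ uniformly from $\{1,\dots,nq\}$, and obtain $z^i$ from $z$ by adding $\delta$ modulo $N$ to the $i$th label. Then $z^i$ is uniform and independent of $(\delta,K)$. Condition on $z^i$ and on the seed, which fixes the blind run at $z^i$. The input $z$ is now uniform over $nq$ possibilities, so this run queries it with probability at most $1/n$. The run tests a subset of $K$ of size greater than $t$ with probability at most $q2^{-t}\le1/n$. If neither happens, it coincides with the real run. Hence the real run at $z^i$ serves $i$ with probability at most $p_i+2/n$ overall.

The addition wraps around with probability at most $nq/N=1/n$. For every $(z,K,\delta)$ for which it does not, monotonicity shows that $i$ is served at $z^i$ with at least the probability that it is served at $z$. Thus $i$ is served at $z$ with probability at most $p_i+3/n$ overall. Averaged over the instance, the welfare of $\T$ at $z$ is at most $2(t+3)\le10\log q$, while that of $\A$ is at least $n/2$. \qed
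\end{proof}

For $q\ge n^2$, the partitioning method shows that this bound too is tight up to a constant factor, apart from the trivial bound $L\ge1$. We do not know whether polynomially many queries can achieve constant expected loss for two values of constant ratio.

\section{Positive Results}
\label{sec:pos}

We now give transformations that meet these lower bounds. All of them are deterministic and non-adaptive.

\subsection{Preserving almost all of the welfare}

In the next theorem, $r$ need only be a lower bound on the gap. A value set whose gap exceeds $n$ is covered by taking $r=n$.

\begin{theorem}\label{thm:positive}
Let $5\le r\le n$ and $0<\eps<1$, and let $V$ consist of $k$ values with gap at least $r$. A deterministic monotone transformation can preserve a $1-\eps$ fraction of the welfare at every input, using either
\begin{enumerate}
\item[(a)] $(2r)^{O(kn/(\eps r))}$ queries to $\A$ and no query to $\F$, or
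\item[(b)] $n^{O(n/(\eps r))}$ queries to $\A$ and $n$ queries to $\F$, one for each singleton.
\end{enumerate}
The implied constants are absolute. In particular, the bound in (b) does not depend on $k$.
\end{theorem}

The intuition is as follows. We score each allocation in the range of $\A$ by a concave function of its welfare, minus a penalty for the distance to the input that produces it. We take the best allocation and drop the agents whose contribution is negligible. When a remaining agent raises its value, the gain in score outweighs all changes in the penalties. The concave function varies little over the relevant range, so distant inputs never win and need not be queried.

\begin{proof}
Define
\[
B=1+\frac{n}{\eps(r-1)},\qquad u_t=(r-1)a_t,\qquad
\Phi(x)=\sum_{t=1}^k\min\left\{\frac{x}{u_t},\,B\right\}.
\]
Since $Bu_k>na_k$, the function $\Phi$ is strictly increasing on $[0,na_k]$, which contains every possible welfare. The \emph{rank} of $a_j$ is $j$. For inputs $v$ and $y$, let $\|v-y\|$ be the sum over all agents $i$ of the absolute difference between the ranks of $v_i$ and $y_i$.

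Each input $y\in V^n$ is a \emph{candidate}. Its set is $\A(y)$, and its penalty at $v$ is $\|v-y\|/3$. In version (b), each feasible singleton is an additional candidate, with penalty zero. The collection of candidates does not depend on $v$. On input $v$, the transformation does the following:
\begin{enumerate}
\item Give each candidate the score $\Phi(v(S))$ minus its penalty, where $S$ is its set.
\item Select a candidate of maximum score, breaking ties in a fixed order.
\item From its set $S$, \emph{keep} the agents $i$ with $v_i\ge\eps\,v(S)/n$, and return them.
\end{enumerate}
The output is feasible because $\F$ is downward-closed.

\emph{Welfare.} The candidate $y=v$ has no penalty. So the selected set satisfies $\Phi(v(S))\ge\Phi(v(\A(v)))$, and hence $v(S)\ge v(\A(v))$. Step 3 discards welfare at most $\eps\,v(S)$.

\emph{Monotonicity.} Suppose that the candidate $c$, with set $S$, is selected at $v$ and keeps agent $i$. Let $v'$ be obtained by raising $v_i$ from $a_j$ to $a_{j+p}$, where $p\ge1$, and put $\Delta=a_{j+p}-a_j$. Every penalty changes by at most $p/3$.

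Since $i$ is kept, $v(S)\le na_j/\eps=(B-1)u_j$. For each $t$ with $j\le t<j+p$, we thus have $v(S)\le(B-1)u_t$ and $\Delta\ge a_{t+1}-a_t\ge u_t$. So each of these $p$ terms of $\Phi$ grows by at least one, and the score of $c$ grows by at least $2p/3$.

Now let $c'$ be any candidate, with set $S'$, that would not keep $i$ at $v'$. We show that
\begin{equation}\label{eq:small}
\Phi(v'(S'))-\Phi(v(S'))<\tfrac13 .
\end{equation}
This is clear if $i\notin S'$. Otherwise $v'(S')>na_{j+p}/\eps$, so $v(S')>(n/\eps-1)a_{j+p}$. For $t<j+p$ we have $a_t\le a_{j+p}/r$, and $n\ge r\ge5$ gives
\[
Bu_t=\Big(r-1+\frac n\eps\Big)a_t\le\Big(1+\frac{n}{\eps r}\Big)a_{j+p}\le\Big(\frac n\eps-1\Big)a_{j+p}<v(S').
\]
These terms are already at their cap at $v$. The other terms together grow by at most
\[
\sum_{t\ge j+p}\frac{\Delta}{u_t}\le\frac1{r-1}\Big(1+\frac1r+\frac1{r^2}+\cdots\Big)=\frac{r}{(r-1)^2}\le\frac5{16}.
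\]
This proves \eqref{eq:small}. The score of $c'$ therefore grows by less than $1/3+p/3\le2p/3$. It did not exceed the score of $c$ at $v$, so it is strictly smaller at $v'$. Hence the candidate selected at $v'$ keeps $i$.

\emph{Locality.} We bound $\|v-y\|$ for any input $y$ of maximum score. In version (a), we have $\Phi\le kB$, and the candidate $v$ has nonnegative score. Thus $\|v-y\|\le3kB$.

In version (b), if no singleton is feasible, then $\F=\{\emptyset\}$ and $y=v$. Otherwise, let $x$ be the largest value of an agent whose singleton is feasible. Some candidate has score $\Phi(x)$, and every feasible set has welfare at most $nx$. Thus $\|v-y\|\le3(\Phi(nx)-\Phi(x))$. We split the terms of this difference into three classes, using $u_{t+1}\ge ru_t$:
\begin{itemize}
\item Terms with $u_t\le x/B$ contribute nothing.
\item There are at most $1+\log_rn$ terms with $x/B<u_t<nx/B$, and each contributes at most $B$.
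\item Terms with $u_t\ge nx/B$ contribute at most $\sum nx/u_t\le Br/(r-1)\le2B$ in total.
\end{itemize}
Hence $\|v-y\|\le3B(3+\log_rn)$.

\emph{Number of queries.} Let $\rho=\lceil3kB\rceil$ in version (a), and $\rho=\lceil3B(3+\log_rn)\rceil$ in version (b). It suffices to query $\A$ within distance $\rho$ of $v$. Since $\rho\ge3n/r$, the number of such inputs is at most
\[
2^\rho\binom{n+\rho}{\rho}\le\big(2e(1+n/\rho)\big)^\rho\le(4r)^\rho .
\]
Both bounds now follow from $B\le3n/(\eps r)$ and $\log_rn\ge1$. \qed
\end{proof}

The number of arithmetic operations is polynomial in $n$, $k$, and the number of queries.

Some access to $\F$ is necessary in part (b): if $k\ge q+2$, no deterministic transformation without such access has finite loss. To see this, run it on the instance with $\F=\{\emptyset\}$ at the input $(a_k,\dots,a_k)$. It misses some input $y$ that differs only in the value of agent 1. Now make $\{1\}$ feasible and change $\A(y)$ to $\{1\}$. Agent 1 must be served at $y$, and hence at $(a_k,\dots,a_k)$. But the run there is unchanged and returns $\emptyset$.

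We can now combine the two sides to obtain our main result.

\begin{corollary}\label{cor:complexity}
Fix $k\ge2$ and $L>1$, and let $V$ consist of $k$ values with gap $r\le n$. The least budget with which a deterministic transformation can have loss $L$ is $(2r)^{\Theta(n/r)}$, with or without queries to $\F$. The same holds for randomized transformations that do not query $\F$. The implied constants depend only on $k$ and $L$.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:threshold} and Theorem~\ref{thm:loss}(b). For $r\ge5$, the upper bound is Theorem~\ref{thm:positive}(a) with $\eps=1-1/L$. For $r<5$, query all $k^n=(2r)^{O(n/r)}$ inputs and return the best set in the range of $\A$. The convention $q\ge n$ does not affect the upper bound, because $(2r)^{n/r}\ge n$. \qed
\end{proof}

\begin{corollary}\label{cor:threshold}
For each $n$, let $V_n$ be a finite value set of arbitrary size, with gap $r_n$. A deterministic transformation with constant loss and polynomially many queries to $\A$ and $\F$ exists if and only if $r_n\in\Omega(n)$. In that case, every constant loss $L>1$ is attainable.
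\end{corollary}

\begin{proof}
If $r_n\in\Omega(n)$, apply Theorem~\ref{thm:positive}(b) with $r=\min\{r_n,n\}$. Conversely, suppose that the budget is at most $n^c$ and the loss is $L$, for constants $c$ and $L$. Theorem~\ref{thm:threshold} gives
\[
r_n\ge\frac{n\log(2r_n)}{125\,cL^2\log n}.
\]
As $\log(2r_n)\ge1$, this implies $r_n\ge\sqrt n$ for large $n$. Substituting back yields $r_n\ge n/(250\,cL^2)$. \qed
\end{proof}

For randomized transformations that query $\F$, Theorem~\ref{thm:loss}(a) shows only that $r_n\in\Omega(n/\log n)$ is necessary. We leave this logarithmic gap open.

\subsection{Trading welfare for queries}

With two values, we can save queries by pretending that the values are farther apart than they are.

\begin{theorem}\label{thm:tradeoff}
Let $V$ consist of two values of ratio $1<r\le n$, and let $q\ge n^{44}$. There is a deterministic transformation with budget $q$ that does not query $\F$ and has loss $O\big(1+n\log n/(r\log q)\big)$.
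\end{theorem}

\begin{proof}
If $q\ge2^n$, query every input and return the best set in the range of $\A$. Otherwise, rescale so that $V=\{1,r\}$, and let $R=\max\{r,\,44n\log n/\log q\}$. Then $5\le R\le n$. Run the transformation of Theorem~\ref{thm:positive}(a) with $\eps=1/2$, treating the high value as $R$.

This relabeling does not affect monotonicity. It multiplies the welfare of each set by a factor between $1$ and $R/r$, so the true loss is at most $2R/r$. The query radius is $\rho=\lceil6+12n/(R-1)\rceil\le22n/R$. The number of queries is therefore at most $(n+1)^\rho\le n^{44n/R}\le q$. \qed
\end{proof}

Together with Theorem~\ref{thm:loss} and the partitioning method, this gives the first three rows of Table~\ref{tab}, and more generally the following.

\begin{corollary}
Let $V$ consist of two values of ratio $1<r\le n$, and let $q\ge n^{44}$. For deterministic and randomized transformations alike, the best loss with budget $q$ lies between
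\[
\Omega\Big(1+\frac{n}{r\log q}\Big)\quad\text{and}\quad O\Big(1+\frac{n\log n}{r\log q}\Big).
\]
The first expression is the exact order if $r\in O(1)$ and $\F$ may be queried. The second is the exact order if $r\ge n^\alpha$ for a fixed $\alpha>0$ and $\F$ may not be queried.
\end{corollary}

\end{document}
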